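# The Volume *s*-Energy of Averaging Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chazelle bounded the $s$-energy of an $n$-agent averaging system by $(3/\rho s)^{n-1}$, where $\rho$ bounds the nonzero weights from below. We ask what happens when the agents live in $\mathbb R^d$, for fixed $d$, and each connected component is charged for the volume of its convex hull. For systems driven by type-symmetric stochastic matrices with positive diagonal, and for $s\le 1/\log\frac1\rho$, we prove that the bound drops to its $d$-th root, $O(1/\rho s)^{(n-1)/d}$. No connectivity is assumed. For small $\rho$, this is optimal up to a factor $2^{O(n)}$ when $d$ divides $n-1$, and also when $n\ge 2d^2$ and $s\ge\rho^{1/d}$. For fixed $n$ and small fixed $\rho$, the worst-case number of steps with a component of volume at least $\varepsilon$ has order $(\log\frac1\varepsilon)^{\lfloor (n-1)/d\rfloor}$.

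## 1 Introduction

The $s$-energy [1, 2] bounds the number of times that agents averaging over an arbitrary sequence of networks can communicate across a distance $\varepsilon$. With $n$ agents, the worst case has order $(\log\frac1\varepsilon)^{n-1}$. In higher dimension, the method is applied to each coordinate separately. In this way, Chazelle [2, §4.2] obtains the same exponent $n-1$ for the number of meetings whose enclosing *box* has volume at least $\varepsilon$. That exponent cannot be lowered, since a one-dimensional system can be run along the diagonal of the cube.

Agents on a diagonal span no volume of their own, however. How often can communicating agents have a large *convex hull*? We show that this affinely invariant question has a different answer: the exponent is divided by the dimension.

A planar game gives the flavor of the result. Put $n\ge3$ points in the unit square and fix a small $\alpha>0$. A move selects some of the points, shrinks their convex hull by a factor $1-\alpha$ about their mass center, and relocates them at will inside the shrunken hull. The move scores if the hull had area at least $\varepsilon$. Moves that do not score are unlimited. As $\varepsilon\to0$, the best score has order $(\log\frac1\varepsilon)^{\lfloor (n-1)/2\rfloor}$. Thus a fourth point gains only a constant factor, while a fifth gains a logarithm.

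**Averaging systems.** We use the matrix model of [2, §4.1] and [3]. Let $g_1,g_2,\dots$ be undirected graphs on $[n]=\{1,\dots,n\}$ with a self-loop at every vertex. Let $P_t$ be a row-stochastic matrix whose positive entries correspond to the edges of $g_t$ and are at least $\rho\in(0,1/2]$. The agents have positions $x_i(t)\in\mathbb R^d$, with
$$x_i(t+1)=\sum_l (P_t)_{il}\,x_l(t).$$
We assume that $n>d$ and that the initial convex hull has volume at most 1. Logarithms are binary. Unless stated otherwise, constants depend only on $d$.

**The volume *s*-energy.** Write $\mathrm{vol}_t(C)$ for the volume of the convex hull of $\{x_i(t): i\in C\}$, and define
$$\mathcal V(s)=\sum_{t>0}\ \sum_{C\text{ component of }g_t}\mathrm{vol}_t(C)^s .$$
The *volume count* $\mathcal N_\varepsilon$ is the number of steps at which some component has volume at least $\varepsilon$.

**The results.** Put $m=\lfloor (n-1)/d\rfloor$. Our main theorem is proved in §3.

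**Theorem 1.1.** *There is a constant $c$ such that, for $0<\rho\le 1/2$ and $0<s\le 1/\log\frac1\rho$,*
$$\mathcal V(s)\le \Big(\frac{c}{\rho s}\Big)^{(n-1)/d}\qquad\text{and}\qquad \mathcal V(s)\le\Big(\frac c\rho\Big)^{n-1}\Big(\frac1s\Big)^{m}.$$

Since $\mathcal N_\varepsilon\le\varepsilon^{-s}\mathcal V(s)$, the choice $s=n/\log\frac1\varepsilon$ gives the following.

**Theorem 1.2.** *For $0<\varepsilon\le\rho^n$,*
$$\mathcal N_\varepsilon=O\Big(\frac1{\rho n}\log\frac1\varepsilon\Big)^{(n-1)/d}\qquad\text{and}\qquad \mathcal N_\varepsilon=O\Big(\frac1\rho\Big)^{n-1}\Big(\frac1n\log\frac1\varepsilon\Big)^{m}.$$

The lower bounds are proved in §5.

**Theorem 1.3.** *There are positive constants $\rho_0,c_0,c_1$ such that the following holds for $\rho\le\rho_0$, $0<s\le1/\log\frac1\rho$, and $0<\varepsilon\le\rho^{c_1n}$.*

*(A) For every $n>d$, some system has $\mathcal V(s)\ge(c_0/\rho s)^m$, and some system has $\mathcal N_\varepsilon\ge(\frac{c_0}{\rho n}\log\frac1\varepsilon)^m$.*

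*(B) If $n\ge2d^2$, the exponent $m$ can be raised to $(n-1)/d$, provided that $s\ge\rho^{1/d}$ in the first bound and $\log\frac1\varepsilon\le n\rho^{-1/d}$ in the second.*

Both exponents therefore occur. The integer $m$ governs the limit $s\to0$ at fixed $\rho$, while the fraction $(n-1)/d$ is correct in the range of (B). A few remarks place these results in context.

1. For $d=1$, Theorem 1.1 follows from [2], so the new content is $d\ge2$. The range $s=O(1/\log\frac1\rho)$ is the one in which the bound of [2] is shown there to be optimal. For larger $s$, monotonicity gives $\mathcal V(s)=O(\frac1\rho\log\frac1\rho)^{(n-1)/d}$, which we do not claim is tight. Nor do we determine the joint dependence on $\rho$ and $s$ when $d\nmid n-1$ and (B) does not apply.

2. Chazelle and Karntikoon [3] lower the exponent of $1/s$ in the ordinary $s$-energy by limiting the number of components. Függer and Nowak [5] show that the volume of the hull of all the agents contracts under a broadcast assumption on directed networks. Without connectivity assumptions, we know of no earlier bound on $\mathcal N_\varepsilon$ with exponent below $n-1$.

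3. The upper bounds hold, with the same proof, for cut-balanced digraphs. We use symmetry only to know that an edge enters a set whenever one leaves it.

4. The twist systems of [2] rely on sorting the agents, which has no direct analogue in $\mathbb R^d$. We use singular values with respect to time-dependent weights, as do Saloff-Coste and Zúñiga [7]. The weights form an absolute probability sequence in Kolmogorov's sense, and the variance identity (3) is the one used by Touri and Nedić [8]. Inequality (5) is a dual form of the twist condition, and the third step of Theorem 2.1 uses the elder rule of persistent homology [4].

## 2 Ladders

An averaging system can nearly seal off a group of agents by means of a *ladder*: a chain of $h$ agents with weights $1,\rho,\dots,\rho^{h-1}$, which leaks at rate $\rho^h$. Each factor of $\rho$ costs one agent. In this section we show that these costs add up when several slow modes coexist.

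**Weights.** It suffices to bound the energy of the steps $t<T$, uniformly in $T$. Define row vectors $\pi(T)=(1,\dots,1)$ and $\pi(t)=\pi(t+1)P_t$. Then
$$\sum_i\pi_i(t)=n\qquad\text{and}\qquad\pi_i(t)\ge\rho^{n-1}.\tag{1}$$
The inequality is standard [6, 8]. Apply $P_t,P_{t+1},\dots$ in turn to the column vector $e_i$. The support never shrinks. The least positive entry can decrease only when the support grows, and it then keeps at least a fraction $\rho$ of its value. Hence $(P_{T-1}\cdots P_t)_{ii}\ge\rho^{n-1}$.

**Cells.** A *cell* is a triple $B=(G,a,b)$, with $\emptyset\ne G\subseteq[n]$ and $1\le a\le b\le T$, such that no edge leaves $G$ at any step in $[a,b)$. Let $P_B$ be the restriction of $P_{b-1}\cdots P_a$ to $G$. Give $\mathbb R^G$ the norm $\|x\|_t^2=\sum_{i\in G}\pi_i(t)x_i^2$, and let $H_t$ be the subspace of vectors of weighted mean zero.

The matrix $P_B$ preserves constants and weighted means. By Jensen's inequality, it is a contraction from $H_a$ to $H_b$. We denote the singular values of this contraction by $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, with $\sigma_k(B)=0$ for $k\ge|G|$.

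A cell $(G,t,b)$ with $p\ge2$ agents is *swept* if there are times $t\le\tau_{p-1}<\dots<\tau_0\le b$ with the following property: for $1\le h<p$, every $h$-subset of $G$ has an outgoing edge at some step in $[\tau_h,\tau_{h-1})$.

**Theorem 2.1.** *Let $(G,t,b)$ be a swept cell with matrix $Q$, and let $S\subsetneq G$ have $j\ge1$ agents. Let $\lambda_1\le\dots\le\lambda_j$ be the eigenvalues, relative to $\|\cdot\|_t^2$, of the form*
$$\mathcal D(x)=\|x\|_t^2-\|Qx\|_b^2$$
*on the vectors supported in $S$. Then, for $1\le k\le j$,*
$$\lambda_1\cdots\lambda_k\ \ge\ (\rho/2)^j\,(4j^6)^{-k}.\tag{2}$$

What matters in (2) is that the exponent of $\rho$ does not depend on $k$.

*Proof.* Write $\pi_i=\pi_i(t)$ and define conductances $\omega_{il}=\sum_h\pi_h(b)Q_{hi}Q_{hl}$. They are symmetric and satisfy $\sum_l\omega_{il}=\pi_i$, so
$$\mathcal D(x)=\sum_{i<l}\omega_{il}(x_i-x_l)^2.\tag{3}$$
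Contract $G\setminus S$ to a single vertex $o$, adding up parallel conductances, and put $M=4j^2$. For $\theta>0$, keep only the edges of conductance at least $\theta$. A *$\theta$-cluster* is a component of the resulting graph that avoids $o$ and contains a vertex $i$ with $\pi_i\ge M\theta$.

*Step 1: territories.* For $C\subseteq G$, define measures $\nu_C^\tau$ on $G$, for $t\le\tau\le b$, by
$$\nu^b_C(h)=\pi_h(b)\sum_{i\in C}Q_{hi},\qquad \nu_C^\tau=\nu_C^{\tau+1}P_\tau .$$
They increase with $C$ and have total mass $\sum_{i\in C}\pi_i$. Also, $\nu^t_C(l)=\sum_{i\in C}\omega_{il}$.

The *territory* $R^\tau_C$ is the set of coordinates at which $P_{\tau-1}\cdots P_t\mathbf 1_C$ exceeds $1/2$. Disjoint sets have disjoint territories, and $R_C^t=C$. At least half of any mass outside $R^\tau_C$ at time $\tau$ lies outside $C$ at time $t$. If $C$ is a $\theta$-cluster, at most $j^2$ edges of the contracted graph leave it, each of conductance below $\theta$. Therefore
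$$\nu^\tau_C(G\setminus R^\tau_C)\le2\nu^t_C(G\setminus C)\le M\theta/2.\tag{4}$$

*Step 2: counting clusters.* Fix $\theta_0>0$ and define levels $\theta_\ell=\theta_0(\rho/2)^\ell$ for $\ell\in\mathbb Z$. A *node* is a pair $(C,\ell)$ in which $C$ is a $\theta_\ell$-cluster. Its children are the nodes $(C',\ell-1)$ with $C'\subseteq C$. There are no nodes for very negative $\ell$, so every node has a finite subtree. Call a measure *$(h,w)$-spread* if it puts mass at least $w$ outside every set of fewer than $h$ agents.

*Claim.* If the subtree of $(C,\ell)$ has $h$ nodes, then $h\le|C|$ and $\nu^\tau_C$ is $(h,M\theta_\ell)$-spread for all $\tau\in[t,\tau_{h-1}]$.

For $h=1$, this says that the total mass is at least $M\theta_\ell$, which holds by the definition of a cluster. For $h>1$, let the children have clusters $C_i$ and subtree sizes $h_i$. The $C_i$ are disjoint, so by induction
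$$h':=h-1=\sum_i h_i\le|C|<|G|.$$

First let $\tau\in[t,\tau_{h'-1}]$. A set $J$ of fewer than $h'$ agents meets some territory $R^\tau_{C_i}$ in fewer than $h_i$ agents. By induction and (4),
$$\nu_C^\tau(G\setminus J)\ge\nu^\tau_{C_i}(R^\tau_{C_i}\setminus J)\ge M\theta_{\ell-1}-M\theta_{\ell-1}/2 .$$
So $\nu^\tau_C$ is $(h',M\theta_{\ell-1}/2)$-spread at these times.

Now let $\tau\in[t,\tau_{h'}]$ and $|J|=h'$. Let $\tau'\ge\tau$ be the first step at which an edge leaves $J$, say from $z\in J$. The cell is swept, so $\tau'+1\le\tau_{h'-1}$. Under $P_{\tau'}$, the agent $z$ and every agent of $G\setminus J$ send at least a fraction $\rho$ of their mass to $G\setminus J$. Hence
$$\nu^\tau_C(G\setminus J)=\nu^{\tau'}_C(G\setminus J)\ge\rho\,\nu_C^{\tau'+1}\big((G\setminus J)\cup\{z\}\big)\ge\rho M\theta_{\ell-1}/2=M\theta_\ell .\tag{5}$$
This proves that $\nu^\tau_C$ is $(h,M\theta_\ell)$-spread. By (4), $\nu^t_C$ puts less than $M\theta_\ell$ outside $C$, so $|C|\ge h$. The claim follows.

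Since subtrees have at most $j$ nodes, every node descends from a parentless node. Distinct parentless nodes have disjoint clusters. Indeed, suppose that $(C,\ell)$ and $(C',\ell')$ meet, with $\ell<\ell'$. The component containing $C$ at level $\ell+1$ then lies inside $C'$, so it is a parent of $(C,\ell)$. We conclude that there are at most $j$ nodes in all.

*Step 3: lifetimes.* Order $S$ by the weights $\pi_i$, breaking ties arbitrarily, and declare $o$ heaviest. For $i\in S$, let $\delta_i$ be the largest $\theta\ge0$ such that $i$ can reach a heavier vertex along edges of conductance at least $\theta$.

If $\delta_i<\theta\le\pi_i/M$, then $i$ is the heaviest vertex of a $\theta$-cluster. So the intervals $(\delta_i,\pi_i/M]$ contain at most $j$ levels in total, counted with multiplicity. In particular, $\delta_i>0$. Averaging $\log\theta_0$ over an interval of length $\log(2/\rho)$ gives
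$$\sum_{i\in S}\max\Big\{0,\ \log\frac{\pi_i}{M\delta_i}\Big\}\le j\log\frac2\rho .$$
If $r_1\le\dots\le r_j$ are the sorted ratios $\delta_i/\pi_i$, it follows that $r_1\cdots r_k\ge M^{-k}(\rho/2)^j$.

*Step 4: eigenvalues.* Let $x$ vanish at $o$ and at the $k-1$ vertices of smallest ratio. Any other $i\in S$ reaches a heavier vertex $i'$ along at most $j$ edges of conductance at least $r_k\pi_i$. By (3) and Cauchy–Schwarz,
$$\sqrt{\pi_i}\,|x_i|\le\sqrt{j\mathcal D(x)/r_k}+\sqrt{\pi_{i'}}\,|x_{i'}|,$$
where the last term is zero if $i'=o$. At most $j$ iterations lead to a zero of $x$, so $\pi_ix_i^2\le j^3\mathcal D(x)/r_k$. Summing over $i$ and applying Courant–Fischer gives $\lambda_k\ge r_k/j^4$, and (2) follows. $\square$

The next lemma says that a group of agents inherits the contraction of a subgroup at a total cost of one factor of order $\rho$ per additional agent.

**Lemma 2.2.** *Let $B'=(G',a,t)$ and $B=(G,a,b)$ be cells such that $G'\subsetneq G$, $|G|>d$, and $(G,t,b)$ is swept. Put $j=|G\setminus G'|$, $\beta=(\rho/2^{4d+1})^j$, $\sigma_k=\sigma_k(B)$, and $\sigma'_k=\sigma_k(B')$. Then*

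*(i) $\sigma_{k+j}\le\sigma_k'$ for $k\ge1$;*

*(ii) $1-\sigma_k^2\ge\beta(1-\sigma_k'^2)$ for $k\le d$;*

*(iii) $\prod_{k\le d}(1-\sigma_k^2)\ge\beta\prod_{k\le d}(1-\sigma_k'^2)$.*

*Proof.* Factor $P_B=QP$, with $P:H_a\to H_t$ and $Q:H_t\to H_b$. Split $H_t$ orthogonally as $Y\oplus U$, where $Y$ consists of the vectors supported in $G'$ and $U$ of those constant on $G'$. Note that $\dim U=j$. The space $H_a$ splits likewise, and $P$ respects the two splittings. It acts as $P_{B'}$ on the first summand and as a contraction on the second. Since $Q$ is a contraction, (i) follows.

Let $\Pi$ be the orthogonal projection onto $U$, and define operators on $H_b$ by
$$X=I-QPP^*Q^*,\qquad Z=I-Q\Pi Q^*.$$
The eigenvalues of $X$ are the numbers $1-\sigma_k^2$. Those of $Z$ are the eigenvalues of $\mathcal D$ on $U$, padded with ones.

Subtracting the mean maps the vectors supported in $G\setminus G'$ bijectively onto $U$. This preserves $\mathcal D$ and does not increase the norm. Since $4j^6\le16^j$, Theorem 2.1 shows that the $d$ smallest eigenvalues of $Z$ have product at least $\beta$. None exceeds 1, so each is at least $\beta$.

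Let $y\in H_b$ be such that $z=Q^*y$ is orthogonal to the first $\min\{k-1,\dim Y\}$ left singular vectors of $P_{B'}$. Since $\|z-\Pi z\|^2\le\|y\|^2-\|\Pi z\|^2$,
$$\langle y,Xy\rangle\ge\|y\|^2-\|\Pi z\|^2-\sigma_k'^2\|z-\Pi z\|^2\ge(1-\sigma_k'^2)\langle y,Zy\rangle .$$
By Courant–Fischer, the $k$-th smallest eigenvalue of $L=Z^{-1/2}XZ^{-1/2}$ is at least $1-\sigma_k'^2$. The identity $X=Z^{1/2}LZ^{1/2}$ now gives (ii). Taking its $d$-th exterior power and comparing least eigenvalues gives (iii). $\square$

## 3 Bounding the Volume *s*-Energy

The argument is amortized, as in [2], but the accounts belong to cells and hold $d$ currencies. The plan is as follows.

- The $k$-th currency records the contraction of the $k$-th slowest mode. Accounts of the same group over disjoint time intervals can be pooled, at the loss of a factor $d$.
- An account is priced by the geometric mean of its currencies. Adding an agent loses a factor of order $\rho s$ in their product, hence only $(\rho s)^{1/d}$ in their geometric mean.
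- Time is cut into sweeps. By induction, each sweep is paid for by a smaller group, and the next sweep transfers the charge to the whole group.

**Volumes.** Let $\bar x$ be the $\pi(t)$-weighted mean of the positions in $G$. Put
$$\Sigma=\sum_{i\in G}\pi_i(t)\,(x_i(t)-\bar x)(x_i(t)-\bar x)^{\mathsf T},\qquad v_t(G)=\sqrt{\det\Sigma}.$$
Thus $v_t(G)$ is the volume of the parallelepiped spanned in $H_t$ by the $d$ centered coordinate vectors. Also, $\xi^{\mathsf T}\Sigma\xi=\min_z\sum_{i\in G}\pi_i(t)(\xi^{\mathsf T}x_i(t)-z)^2$ increases with $G$. Hence, for a cell $B=(G,a,b)$ and for $G'\subseteq G$,
$$v_b(G)\le\sigma_1(B)\cdots\sigma_d(B)\,v_a(G),\qquad v_t(G')\le v_t(G).\tag{6}$$

We also have
$$\mathrm{vol}_t(G)\le(4\rho^{1-n})^{d/2}\,v_t(G),\qquad v_1([n])\le(dn)^{d/2}.\tag{7}$$
In the first inequality, both sides vanish if $\Sigma$ is singular. Otherwise, (1) places the agents of $G$ in the ellipsoid $(x-\bar x)^{\mathsf T}\Sigma^{-1}(x-\bar x)\le\rho^{1-n}$. For the second, replace $\bar x$ by $x_1(1)$, which can only increase $\Sigma$. Every simplex spanned by the agents has volume at most 1, so Cauchy–Binet gives $\det\Sigma\le(n^d/d!)(d!)^2$.

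**Accounts.** For a cell $B=(G,a,b)$, define vectors in $\mathbb R^d$ by
$$u(B)=\big(1-\sigma_k(B)^s\big)_{k=1}^d,\qquad w(B)=v_a(G)^s\,u(B).$$
If $B_1,\dots,B_r$ are cells on $G$ with nonoverlapping time intervals inside that of $B$, then, coordinatewise,
$$\sum_i w(B_i)\le d\,w(B).\tag{8}$$
To see this, fill the gaps with more cells and list them all chronologically. Fix $k\le d$ and put $z_i=(\sigma_1(B_i)\cdots\sigma_k(B_i))^s$. By (6),
$$w_k(B_i)\le v_a(G)^s\,z_1\cdots z_{i-1}(1-z_i).$$
These bounds telescope to $v_a(G)^s(1-\prod_iz_i)$. The product of the top $k$ singular values is submultiplicative, so
$$1-\prod_i z_i\le1-\big(\sigma_1(B)\cdots\sigma_k(B)\big)^s\le k\,u_k(B).$$

**Prices.** We use one of two families of functions on $\mathbb R^d_{\ge0}$, indexed by $p\ge1$:
$$F_p(u)=\big(A^{p-1}u_1\cdots u_d\big)^{1/d},\qquad A=(2d)^d\,2^{4d+2}/\rho s;\tag{9}$$
$$F_p(u)=A^{p-1}\min_{1\le k\le d}\,s^{-\lceil (p-k)/d\rceil}u_k,\qquad A=d\,2^{4d+4}/\rho.\tag{10}$$
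In both cases, $F_p$ is nondecreasing, concave, and homogeneous of degree one, hence superadditive. Moreover, $F_1(\mathbf 1)=1$ and $F_p(\mathbf 1)$ increases with $p$.

**Lemma 3.1.** *In the setting of Lemma 2.2, and for $0<s\le1$, both families satisfy*
$$F_{|G|}(u(B))\ge2d\,F_{|G'|}(u(B')).$$

*Proof.* Write $u=u(B)$, $u'=u(B')$, and $p=|G|$. Let $\phi(\sigma)=(1-\sigma^s)/(1-\sigma^2)$. Since $z^{s/2}$ is concave in $z$, the function $\phi$ decreases from $\phi(0)=1$ to $\phi(1):=s/2$.

- *Family (9).* By (i), $\prod_{k\le d}\phi(\sigma_k)\ge(s/2)^j\prod_{k\le d}\phi(\sigma_k')$. Multiplying by (iii) gives $\prod u_k\ge(\rho s/2^{4d+2})^j\prod u_k'$, which suffices.

- *Family (10).* Let $\mu$ be the minimum that appears in $F_{p-j}(u')$. Since $A^j\beta/4\ge2d$, it is enough to show that $s^{-\lceil (p-k)/d\rceil}u_k\ge\beta\mu/4$ for each $k\le d$. If $k>j$, this follows from $u_k\ge u'_{k-j}$. Suppose that $k\le j$. By (ii), $u_k\ge\frac s2\beta(1-\sigma_k'^2)$. If $\sigma_k'^2\ge1/2$, then $\phi(\sigma_k')\le2(1-2^{-s/2})\le s$, so $u_k\ge\beta u_k'/2$, which is enough. Otherwise, $u_k\ge\beta s/4\ge\beta su_d'/4$, and we conclude from $\lceil (p-k)/d\rceil-1\ge\lceil (p-j-d)/d\rceil$. $\square$

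*Proof of Theorem 1.1.* Fix either family. For a cell $B=(G,a,b)$, let $E(B)$ be the sum of $v_t(C)^s$ over all $t\in[a,b)$ and all components $C\subseteq G$ of $g_t$.

A *subcell* of $B$ is a cell $B'=(G',a',b')$ with $G'\subseteq G$ and $a\le a'\le b'\le b$. Its *value in $G$* is
$$v_{a'}(G)^s\,F_{|G'|}(u(B')).$$
The volume here is that of $G$, so by (6) the value increases with $G$. Let $W(B)$ be the largest value in $G$ of a subcell of $B$. We show by induction on $p=|G|$ that
$$E(B)\le8^p\,W(B).\tag{11}$$

If $p\le d$ or $a=b$, then $E(B)=0$. Otherwise, scan the steps backward from $b$ and cut them into *rounds* of types $1,2,\dots,p-1,1,2,\dots$. A round of type $h$ closes as soon as every $h$-subset of $G$ has had an outgoing edge during that round. Each run of types $1,\dots,p-1$ forms a *sweep*. Let $I_1,\dots,I_r$ be the sweeps in chronological order, viewed as cells on $G$. The sweep $I_1$ may be incomplete, but all the others are swept cells.

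Let $W_i$ be the largest value in $G$ of a subcell of $I_i$ with fewer than $p$ agents. Consider a round of type $h$ in $I_i$, complete or not, and remove its earliest step $t$. During the remaining steps, some $h$-subset has no outgoing edge. Those steps therefore split into two cells with $h$ and $p-h$ agents. By induction, they contribute at most $(8^h+8^{p-h})W_i$.

The step $t$ contributes at most $p\,v_t(G)^s\le pW_i$, because $v_t(G)^s$ is the value of any subcell $(\{z\},t,t)$. Altogether,
$$E(I_i)\le\sum_{h=1}^{p-1}\big(8^h+8^{p-h}+p\big)W_i\le\tfrac12\,8^p\,W_i .\tag{12}$$

For $i<r$, take a subcell attaining $W_i$. Let $B_i$ be the cell on $G$ that starts when this subcell starts and ends when $I_{i+1}$ ends. Since $I_{i+1}$ is swept, Lemma 3.1 gives $W_i\le F_p(w(B_i))/2d$. Cells $B_i$ whose indices have the same parity do not overlap. By superadditivity and two applications of (8),
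$$\sum_{i<r}W_i\le\frac1{2d}F_p\Big(\sum_{i<r}w(B_i)\Big)\le F_p(w(B))\le W(B).$$
Also, $W_r\le W(B)$. Summing (12) over $i$ proves (11).

Now apply (11) to the cell $([n],1,T)$. By (6), each of its subcells has value at most $v_1([n])^sF_n(\mathbf 1)$. Using (7) and letting $T\to\infty$, we obtain
$$\mathcal V(s)\le8^n\,\big(4dn\rho^{1-n}\big)^{ds/2}\,F_n(\mathbf 1).$$
Since $s\le1$ and $\rho^{-s}\le2$, the prefactor is $2^{O(n)}$. Finally, $F_n(\mathbf 1)$ equals $A^{(n-1)/d}$ for (9) and $A^{n-1}s^{-m}$ for (10). These are the two bounds of the theorem. $\square$

## 4 Applications

### 4.1 Opinion dynamics

Consider the following coordinate-free variant of the model in [2, §4.2]. The opinions start in $[0,1]^d$, and $0<\alpha\le1$. At each step, an arbitrary subset of the agents meets. If $K$ is their convex hull and $z$ is their mass center, each of them moves to an arbitrary point of $(1-\alpha)K+\alpha z$.

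**Theorem 4.1.** *For $0<\varepsilon\le(\alpha/n)^n$, at most $O(\frac1\alpha\log\frac1\varepsilon)^{(n-1)/d}$ meetings have $\mathrm{vol}\,K\ge\varepsilon$. For fixed $n$ and small fixed $\alpha$, the worst-case number has order $(\log\frac1\varepsilon)^m$ as $\varepsilon\to0$.*

*Proof.* In a meeting of $k$ agents, the allowed positions are exactly the convex combinations with all weights at least $\alpha/k$. So Theorem 1.2 applies with $\rho=\alpha/n$. Conversely, the construction in §5.A uses only disjoint cliques. With $\rho=\alpha/2$, each clique is a legal meeting, and simultaneous meetings can be held one after another. $\square$

The case $d=2$ settles the game of the introduction.

### 4.2 Flattening

Components can fail to be nearly flat far less often than they can fail to be small.

**Theorem 4.2.** *Let the agents start in $[0,1]^d$, and let $1\le k\le d$ and $0<\varepsilon\le\rho^n$. Except at $O(\frac1{\rho n}\log\frac1\varepsilon)^{(n-1)/k}$ steps, every component lies within distance $\varepsilon$ of an affine subspace of dimension $k-1$.*

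*Proof.* Suppose that a component does not. We can then pick $k+1$ of its agents in turn, each at distance more than $\varepsilon$ from the affine span of its predecessors. They form a simplex of $k$-volume at least $\varepsilon^k/k!$. By Cauchy–Binet, its projection onto some coordinate $k$-plane has volume at least $\varepsilon^k/\big(k!\binom dk^{1/2}\big)$. Apply Theorem 1.2 to each of the $\binom dk$ projected systems. $\square$

For example, consider birds that average their velocities in $\mathbb R^3$ over an undirected network, with weights at least $\rho$. Fix $n>3$ and $\rho$. Up to an error $\varepsilon$, the velocities within each flock are equal at all but $O((\log\frac1\varepsilon)^{n-1})$ steps. They are collinear at all but $O((\log\frac1\varepsilon)^{(n-1)/2})$ steps, and coplanar at all but $O((\log\frac1\varepsilon)^{(n-1)/3})$ steps.

## 5 The Lower Bound Proofs

Let $\rho$ be below a small constant, and fix an integer $\kappa\ge1$. Agents not mentioned in a step are isolated. Unassigned weight goes to the self-loops. We use two operations.

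- To *pair* two agents is to let each put weight $\rho$ on the other.
- To *gather* a set is to bring it to a single point of its hull. This takes finitely many steps if $\rho\le1/4$. First gather two nearly equal halves recursively. Then send everyone to the midpoint, using cliques with weights $(\frac12,\frac12)$ and at most one clique with weights $(\frac12,\frac14,\frac14)$.

A *frame* is a configuration with one agent at each of $d$ vertices of a nondegenerate simplex and all other agents at the last vertex. In suitable affine coordinates, these vertices are $e_1,\dots,e_d$ and the origin, respectively. We say that $n$ agents *achieve* $(N,\gamma)$ if, starting from any frame of volume $V$, some finite schedule has $N$ steps with a component of volume at least $\gamma V$.

**A.** This construction extends the one-dimensional recursion of [1, 2]. For $n=d+1$, use the complete graph with all off-diagonal weights equal to $\rho$. Each step multiplies the volume by $(1-(d+1)\rho)^d$. So $d+1$ agents achieve $(\kappa^d,2^{-O(\rho\kappa^d)})$.

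Suppose that a *core* of $n$ agents achieves $(N,\gamma)$. Put it at the origin, and add $d$ *anchors* at $e_1,\dots,e_d$. Pair each anchor with a different core agent. The core is now a frame of volume $\rho^dV$. Run its schedule and then gather it.

The whole system is again a frame, and its vertices have moved by $O(\rho)$. Its volume is therefore at least $2^{-O(\rho)}V$. Repeating the procedure $\kappa^d$ times shows that
$$n+d\ \text{ agents achieve }\ \big(\kappa^dN,\ \rho^{d}\,2^{-O(\rho\kappa^d)}\gamma\big).\tag{13}$$
By induction, $md+1$ agents achieve $(\kappa^{dm},\gamma)$ with
$$\gamma\ge\big(\rho\,2^{-\rho\kappa^d}\big)^{c_1n/2},\tag{14}$$
for a constant $c_1\ge1$. Any remaining agents stay idle.

Take $\kappa=\lfloor(\rho s)^{-1/d}\rfloor$. Since $\rho^s\ge1/2$, we have $\gamma^s\ge2^{-c_1n}$, and hence $\mathcal V(s)\ge(c_0/\rho s)^m$. For the volume count, choose $s=c_1n/\log\frac1\varepsilon$. Then $s\le1/\log\frac1\rho$ and $\gamma\ge\varepsilon$. This proves Theorem 1.3(A). $\square$

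**B.** We may assume that $d\ge2$. Suppose that $\rho\kappa^{d-1}$ is below a small constant, and put $q=\rho\kappa$. We show that if a core of $n$ agents achieves $(N,\gamma)$, then
$$n+2d-1\ \text{ agents achieve }\ \big(\kappa^{2d-1}N,\ \rho^{O(1)}\,2^{-O(\rho\kappa^d)}\gamma\big).\tag{15}$$

The new agents are $d-1$ anchors and a ladder $y_1,\dots,y_d$. A *recall* is a step in which every ladder agent puts weight $\rho$ on each of $y_1,\dots,y_{d-1}$ and the rest on $y_d$. It brings the whole ladder to one point.

Start from a frame with the anchors at $e_1,\dots,e_{d-1}$ and with $y_d$ at $e_d$, and perform a recall. This multiplies the volume by $1-(d-1)\rho$. We then run $\kappa^d$ *epochs*. Each epoch begins, in fresh affine coordinates, with the core at the origin, the anchors at $e_1,\dots,e_{d-1}$, and the ladder at $e_d$. Let $V$ be the volume of this simplex. The epoch proceeds as follows.

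1. Pair $y_k$ with the $k$-th anchor, for each $k<d$. The core and the ladder now span a simplex $\Delta$ of volume $\rho^{d-1}V$.
2. Repeat the cycle described below $\kappa^{d-1}$ times.
3. Perform a recall.

*The cycle.* Measure positions from the current location of the core. Let $Y$ be the $d\times d$ matrix whose rows are the ladder positions. Label $d+1$ of the core agents $0,\dots,d$.

For $k=1,\dots,d$ in turn, use the path formed by core agent $k$ followed by $y_1,\dots,y_d$. The core agent puts weight $\rho$ on $y_1$. Each $y_i$ puts weight $\rho$ on its predecessor and weight $q$ on its successor, if it has one. Such a step multiplies $Y$ on the left by a tridiagonal matrix $\Lambda=I+O(q)$ with superdiagonal entries $q$.

Core agent $k$ lands at the point $x_k$ given by the first row of $\rho\Lambda^{k-1}Y$. The first rows of $I,\Lambda,\dots,\Lambda^{d-1}$ form a triangular matrix with diagonal $1,q,\dots,q^{d-1}$. Since $q\ge\rho$, the core is now a frame of volume at least $\rho^{O(1)}\mathrm{vol}\,\Delta$.

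Next we shrink this frame, so that running it barely displaces the core. Put $x_0=0$ and $z=x_1+\dots+x_d$. One clique step on the agents $0,\dots,d$, with the surplus weight on agent 0, moves each $x_k$ to $\rho(x_k+z)$. Gather agent 0 with the unlabeled core agents. They end at $\eta\rho z$ for some $\eta\in[0,1]$. The core is still a frame, and its volume has been multiplied by $\rho^d(1+(1-\eta)d)\ge\rho^d$. The cycle ends by running the core's schedule and gathering the core.

*The volume of $\Delta$.* A cycle displaces the core by a linear combination of the rows of $Y$ with coefficients $O(\rho^2)$. After recentering, it therefore replaces $Y$ by $(I+O(q))Y$. Since $q\kappa^{d-1}=\rho\kappa^d$, every cycle of the epoch starts with
$$\mathrm{vol}\,\Delta\ge\rho^{d-1}\,2^{-O(\rho\kappa^d)}\,V.$$

*The drift during an epoch.* Use the coordinates fixed at the start of the epoch. All agents remain in the unit simplex. The anchors move by $O(\rho)$, and the core moves by $O(\rho^2\kappa^{d-1})=O(\rho)$.

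For the ladder, let $f(y)\in[0,1]$ be one minus the last coordinate of $y$, and put
$$\Phi=\sum_{i=1}^d\kappa^{i-d}f(y_i).$$
After step 1, we have $\Phi\le d\rho$. Because $q=\rho\kappa$, the exchanges between consecutive ladder agents cancel in $\Phi$. Only the pull of the core on $y_1$ remains, so each of the $d\kappa^{d-1}$ path steps adds at most $\kappa^{1-d}\rho$. Hence $f(y_d)\le\Phi\le2d\rho$, and the recall leaves the ladder within $O(\rho)$ of $e_d$.

An epoch thus multiplies $V$ by at least $2^{-O(\rho)}$. There are $\kappa^{2d-1}$ cycles in all, which proves (15).

Finally, if $n\ge2d^2$, we can write $n-1=d+id+l(2d-1)$ with integers $i\ge0$ and $0\le l<d$. Start from $d+1$ agents, and apply (13) $i$ times and (15) $l$ times. This shows that $n$ agents achieve $(\kappa^{n-1},\gamma)$, with $\gamma$ as in (14) for a large enough $c_1$.

Choose $\kappa$, and for the count also $s$, as in A. The hypotheses of Theorem 1.3(B) ensure that $s\ge\rho^{1/d}$. Therefore $\rho\kappa^{d-1}\le\rho^{1/d^2}$, which is as small as the construction requires when $\rho_0$ is small. The two bounds follow as in A. $\square$
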